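# The optimal return determines the regret of heavy-tailed reinforcement learning with linear function approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper shows that the regret in a linear MDP with nonnegative rewards is governed by a single distribution, the law $\nu$ of the optimal policy's return. If $\nu$ has mean $V$, let
$$\Psi_\nu(K,C)=\inf_{\tau\ge 2V}\Big\{K\,\mathbb E_{R\sim\nu}\min\big\{(R-V)^2/\tau,\ |R-V|\big\}+C\tau\Big\}.$$
Suppose that the joint law of the random reward and the next state is linear in $d$ features, and that there are $K$ episodes of length $H$. We prove that, for **every** $\nu$, the minimax regret lies between $\Psi_\nu(K,d^2H)$ and $\Psi_\nu(K,d^2H^2)$, up to logarithmic factors and the trivial bound $KV$. Other policies may have infinite variance, and no bound on the value functions is assumed. When the optimal value function is bounded, a polynomial-time algorithm, RAVI, attains the lower bound up to logarithmic factors and an additive term polylogarithmic in $K$. In particular, a bound $\sigma^2$ on the variance of the optimal return alone gives the leading term $\widetilde{\mathcal O}(d\sigma\sqrt{HK})$. The same leading term holds under the moment assumptions of Li and Sun (2023), which removes the concentrability coefficient from their bound when $\sigma$ is known.

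## 1 Introduction

Reinforcement learning (RL) studies how to collect reward in an environment that can only be probed by acting. The usual measure of success is regret, the reward lost relative to an optimal policy. For large state spaces the basic model is the linear Markov decision process (MDP) of Jin et al. (2020). With bounded rewards, its minimax regret has leading term $d\sqrt{H^3K}$ (He et al., 2023; Agarwal et al., 2023).

Rewards in finance and advertising are often heavy-tailed. Li and Sun (2023) obtained a variance-aware regret $\widetilde{\mathcal O}(d\sqrt{H\mathcal G^*K})$ for linear MDPs with such rewards. Huang et al. (2023) allowed moments of order below two. For bounded rewards, Zhao et al. (2026) removed an additive $K^{1/4}$ term from these bounds.

These results have two limitations. First, they impose tail conditions on every policy, and they pay for the variance of whichever policies the algorithm plays. To express their bound through the optimal return $R_{\pi^*}$, Li and Sun write it as $\widetilde{\mathcal O}(d\sqrt{C^\dagger\mathrm{Var}(R_{\pi^*})HK})$. The concentrability coefficient $C^\dagger$ is a supremum over all policies and can be infinite. Second, the bounds grow polynomially with the range of the value functions. They therefore do not cover heavy tails produced by the dynamics, such as rare states of enormous value. We ask whether the tail of the optimal return is all that matters.

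**Our contributions.** We show that it is, for every tail.

- We propose **R**isk-**A**verse **V**alue **I**teration (RAVI). Its regret against a policy depends only on the law of that policy's return (Theorems 3.1 and 3.2).
- We prove a lower bound for each individual law $\nu$ (Theorem 3.3). Together, the two bounds determine the minimax regret in $\nu$, $d$ and $K$ up to logarithms (Corollary 3.1). They also determine it in $H$, up to a lower-order term, when the optimal values are bounded. Without that assumption, a factor of at most $H$ remains.
- Under the assumptions of Li and Sun, we remove $C^\dagger$, given a bound on $\mathrm{Var}(R_{\pi^*})$ (Theorem 4.1).
- Some side information is necessary, but the optimal value suffices to adapt to all laws at once (Theorem 4.2 and Proposition 4.1).

The idea is to be optimistic about a risk-averse objective. A risk-averse agent accepts a noisy policy only if it expects a premium for the noise. We show that these premiums pay for the exploration that the noise makes necessary. The variance of the agent's own policies then cancels, and only the risk premium of the comparator remains.

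**Outline.** Section 2 sets up the model. Section 3 gives the algorithm and the minimax characterization, and Section 4 derives variance-aware consequences. Section 5 discusses related work and Section 6 concludes. Proofs are in the appendix.

**Notation.** We write $[K]=\{1,\dots,K\}$ and $\|x\|_\Lambda=\sqrt{x^\top\Lambda x}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum, and $x_{[a,b]}$ is the projection of $x$ onto $[a,b]$. The notation $\widetilde{\mathcal O}$ hides absolute constants and powers of the logarithm $\iota$ defined in Section 3.1.

## 2 Preliminaries

### 2.1 Linear MDP with Heavy-tailed Returns

The state space is measurable and the action set is finite. No regret bound depends on the number of actions.

**Definition 2.1 (Linear MDP with nonnegative rewards).** Taking action $a$ in state $s$ at step $h\in[H]$ yields a reward $\rho_h(s,a)+x_h$ and a next state $s_{h+1}$. The function $\rho_h\ge0$ is known, and $x_h\ge0$ is random. The agent knows a feature map $\phi(s,a)\in\mathbb R^d$ with $\|\phi\|\le1$ and a constant $B\ge1$. For every $h$ and every measurable $f$ with values in $[0,1]$, some $w$ with $\|w\|\le B$ satisfies
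$$\mathbb E[f(x_h,s_{h+1})\mid s,a]=\langle\phi(s,a),w\rangle\quad\text{for all }(s,a).$$

Taking $x_h\equiv0$ gives the standard linear MDP with known rewards. Every tabular MDP with nonnegative rewards is also covered. The reward and the next state may be dependent, and no moment condition is imposed.

Policies are deterministic and Markov. The *return* of $\pi$ is its total reward in an episode, and $V_h^\pi(s)$ is its expected reward from state $s$ at step $h$ onward. An optimal policy is denoted by $\pi^*$, with values $V_h^*$.

**Learning protocol.** In episode $k$, the environment chooses $s_{1,k}$, possibly adaptively, and the agent runs a policy $\pi_k$. The regret is $\mathrm{Reg}(K)=\sum_{k}(V_1^*-V_1^{\pi_k})(s_{1,k})$.

### 2.2 The Complexity of a Return Distribution

For a law $\nu$ on $[0,\infty)$ with finite mean $V$, define
$$L_\nu(\tau)=\mathbb E_{R\sim\nu}\min\Big\{\frac{(R-V)^2}{\tau},|R-V|\Big\},\qquad \Psi_\nu(K,C)=\inf_{\tau\ge2V}\{KL_\nu(\tau)+C\tau\}.$$
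The integrand is within a constant factor of $\sqrt{\tau^2+(R-V)^2}-\tau$. Thus $\Psi_\nu$ has the form of the penalized pseudo-Huber risk of Sun (2021).

The function $L_\nu$ is continuous, nonincreasing and at most $2V$. For $C\ge1$, the infimum is therefore attained at some $\tau\le4KV$. Also, $\Psi_\nu(K,aC)\le a\Psi_\nu(K,C)$ for $a\ge1$.

## 3 Regret Determined by the Optimal Return

### 3.1 Algorithm Description

RAVI takes a robustification parameter $\tau$, a cap $\mathcal H\in(0,\tau]$ and a confidence level $\delta$. Set
$$m=\mathcal H/\tau,\qquad \iota=4\log\frac{16dHKB}{m\delta},\qquad \kappa=3d\iota .$$

**Risk-averse values.** Let $\gamma_h=e^{-(\rho_h\wedge\mathcal H)/\tau}$ and $[\mathbb T_hg](s,a)=\mathbb E[e^{-x_h/\tau}g(s_{h+1})\mid s,a]$. Define $Z^*_{H+1}=1$ and
$$Z_h^*(s,a)=e^{-m}\vee\big(\gamma_h\,\mathbb T_hZ^*_{h+1}\big)(s,a).$$
For any such state-action function, we write $Z(s)=\min_aZ(s,a)$. Up to the cap, $-\tau\log Z_1^*$ is the best certainty equivalent under exponential utility.

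**Regression.** Let $\phi_{h,j}=\phi(s_{h,j},a_{h,j})$. With weights $\omega_{h,j}$ given below, set
$$\Lambda_{h,k}=B^{-2}I+\sum_{j<k}\omega_{h,j}\phi_{h,j}\phi_{h,j}^\top,\qquad \widehat{\mathbb T}_{h,k}g=\phi^\top\Lambda_{h,k}^{-1}\sum_{j<k}\omega_{h,j}\phi_{h,j}e^{-x_{h,j}/\tau}g(s_{h+1,j}).$$

**Backup families.** RAVI maintains lower and upper estimates $\underline Z_h^k,\overline Z_h^k$ of $Z_h^*$. It backs up a family $\mathcal G_h^k$ of functions of the state, with $\mathcal G_{H+1}^k=\{1\}$. There are two variants.

- The *efficient* variant uses $\mathcal G_h^k=\{\underline Z_h^k,\overline Z_h^k\}$. Its running time is polynomial in $d,H,K$ and the number of actions.
- The *exhaustive* variant considers those functions $f_w(s)=\min_a(\gamma_h\langle\phi,w\rangle)_{[e^{-m},1]}$, $\|w\|\le B$, that lie between $\underline Z_h^k$ and $\overline Z_h^k$. It takes for $\mathcal G_h^k$ their pairwise maxima and minima, or $\{1\}$ if there are none. We do not claim that it is efficient.

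Let $N\ge d\iota$ bound the log-covering number, at sup-norm scale $m/K$, of a fixed class containing every possible $\mathcal G_h^k$. Appendix A.2 shows that we may take $N=\mathcal O(d^3H\iota^2)$ and $N=d\iota$, respectively. Put $\beta_0=10^5(d\iota^2+HmN\iota)$.

**Algorithm 1 (RAVI).** Initialize $\underline Z_h^0=e^{-m}$ and $\overline Z_h^0=1$ for $h\le H$. Both estimates equal $1$ at step $H+1$. For $k=1,\dots,K$:

1. Update if $k=1$ or some $\det\Lambda_{h,k}$ has doubled since the last update. To update, for $h=H,\dots,1$, set $b_h^k=\beta_{h,k}\|\phi\|_{\Lambda_{h,k}^{-1}}$ and
$$\underline T_h^k=\Big(\inf_{g\in\mathcal G_{h+1}^k}\widehat{\mathbb T}_{h,k}g-b_h^k\Big)_{[0,1]},\qquad \overline T_h^k=\Big(\sup_{g\in\mathcal G_{h+1}^k}\widehat{\mathbb T}_{h,k}g+b_h^k\Big)_{[0,1]},$$
$$\underline Z_h^k=\underline Z_h^{k-1}\vee\gamma_h\underline T_h^k,\qquad \overline Z_h^k=\overline Z_h^{k-1}\wedge\big(e^{-m}\vee\gamma_h\overline T_h^k\big),\qquad D_h^k=m\wedge\big(\overline T_h^k-\underline T_h^k\big).$$
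If there is no update, carry all these functions over from episode $k-1$.
2. For $h=1,\dots,H$, play $a_{h,k}\in\arg\min_a\underline Z_h^k(s_{h,k},a)$. Record the width and the residual
$$D_{h,k}=D_h^k(s_{h,k},a_{h,k}),\qquad X_{h,k}=\gamma_h(s_{h,k},a_{h,k})e^{-x_{h,k}/\tau}\underline Z_{h+1}^k(s_{h+1,k})-\underline Z_h^k(s_{h,k}).$$

With $D_{H+1,k}=0$, $\ell_{h,k}=\|\phi_{h,k}\|_{\Lambda_{h,k}^{-1}}$ and $A_{h,k}=1+\sum_{j\le k}D_{h,j}$, the weights and radii are
$$\frac1{\omega_{h,k}}=\max\Big\{\ell_{h,k},\frac{dD_{h,k}}{A_{h,k}},\frac1K\Big\},\qquad \beta_{h,k}=\beta_0+\frac1{200\kappa}\sum_{j<k}\Big(X_{h,j}^2+\frac{D_{h,j}+D_{h+1,j}}H\Big).\tag{3.1}$$

### 3.2 Regret Analysis

Let $\overline V_k=-\tau\log\underline Z_1^k(s_{1,k})$ be the value that RAVI predicts for episode $k$. We first show that the agent earns what it predicts.

**Theorem 3.1.** *Consider any MDP as in Definition 2.1. With probability at least $1-\delta$, for all $n\le K$ we have $\underline Z_1^n\le Z_1^*$ and*
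$$\sum_{k\le n}\big(\overline V_k-V_1^{\pi_k}(s_{1,k})\big)\le\mathcal E:=25\kappa H\beta_0\tau .$$
*Here $\mathcal E=\widetilde{\mathcal O}(d^2H\tau+d^4H^3\mathcal H)$ for the efficient variant, and $\mathcal E=\widetilde{\mathcal O}(d^2H\tau+d^2H^2\mathcal H)$ for the exhaustive variant.*

No variance appears in $\mathcal E$. The reason is the inequality
$$\log(y/z)\le (y-z)/z-(y-z)^2/2,\qquad y,z\in(0,1].\tag{3.2}$$
Along a trajectory, its left side telescopes to the predicted value minus the return, divided by $\tau$. Its quadratic term cancels the part of the bonuses that grows with $\sum X_{h,j}^2$.

**Theorem 3.2.** *On the event of Theorem 3.1, let $\pi$ be any policy whose return from $s_{1,k}$ has a law $\nu_k$ with finite mean. Then*
$$\sum_{k\le K}(V_1^\pi-V_1^{\pi_k})(s_{1,k})\le\sum_{k\le K}L_{\nu_k}(\tau)+\mathcal E$$
*in each of the following cases:*

*(a) $\mathcal H=\tau\ge2V_1^\pi(s_{1,k})$ for all $k$;*

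*(b) $V_h^\pi(s)\le\mathcal H$ for all $h$ and $s$.*

*(c) Without either condition, the bound holds with $L_{\nu_k}(\tau)$ replaced by $\mathrm{Var}(\nu_k)/\tau+\mathbb E_{\nu_k}(R-\mathcal H)_+$.*

### 3.3 A Lower Bound for Every Distribution

**Theorem 3.3.** *Let $d\ge4$, $H\ge2$, $B\ge3$ and $K\ge1$. Let $\nu$ be any law on $[0,\infty)$ with mean $V\in(0,\infty)$. There is a family of MDPs as in Definition 2.1, with a common feature map and initial state, in which the optimal return has law $\nu$ and all values are at most $V$. Every algorithm, even one that knows $\nu$, satisfies*
$$\mathbb E\,\mathrm{Reg}(K)\ge c\min\{KV,\Psi_\nu(K,d^2H)\}$$
*on some member of the family, where $c>0$ is an absolute constant.*

Let $\mathfrak R_\nu$ be the minimax expected regret, for the worst feature map, over the MDPs with a fixed initial state whose optimal return has law $\nu$.

**Corollary 3.1.** *For all parameters as in Theorem 3.3,*
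$$c\min\{KV,\Psi_\nu(K,d^2H)\}\ \le\ \mathfrak R_\nu\ \le\ \widetilde{\mathcal O}\big(\min\{KV,\Psi_\nu(K,d^2H^2)\}\big).$$
*If also $V_h^*\le\mathcal H$ for a known $\mathcal H$, the efficient variant has expected regret $\widetilde{\mathcal O}(\Psi_\nu(K,d^2H)+d^4H^3\mathcal H)$.*

For the upper bounds, take $\delta=1/(2K)$ and let $\tau^*$ minimize the relevant $\Psi_\nu$. Apply Theorem 3.2(a) to the exhaustive variant with $\mathcal H=\tau=\tau^*$. For the last claim, apply Theorem 3.2(b) with $\tau=\tau^*\vee\mathcal H$.

## 4 Variance-aware Regret for a Single Policy

### 4.1 Removing the Concentrability Coefficient

Li and Sun (2023) allow signed rewards and model only their first two moments, at the cost of a fourth-moment bound. Our method also applies to their model.

**Theorem 4.1.** *Let the transitions be linear as in Definition 2.1. Given $(s,a)$, let the real-valued reward $r_h$ be independent of the next state, with*
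$$\mathbb Er_h=\langle\phi,\theta_h\rangle,\qquad \mathbb Er_h^2=\langle\widetilde\phi,\psi_h\rangle,\qquad \mathbb Er_h^4\le W^2 .$$
*Here $\widetilde\phi$ is a known map into the unit ball of $\mathbb R^d$, the constant $W\in[1,B]$ is known, and $\|\theta_h\|,\|\psi_h\|\le W$. Suppose that the agent knows $\sigma$ such that $\mathrm{Var}(R_{\pi^*})\le\sigma^2$ from every initial state. Then a polynomial-time version of RAVI satisfies, with probability at least $1-2\delta$,*
$$\mathrm{Reg}(K)=\widetilde{\mathcal O}\big(d\sigma\sqrt{HK}+d^2H\sqrt W K^{1/4}+d^4H^4W\big).$$

Suppose, for example, that the optimal return is known to be deterministic while other policies are noisy. Then $C^\dagger=\infty$, but Theorem 4.1 gives regret of order $K^{1/4}$.

### 4.2 Other Instance-dependent Regrets

We return to Definition 2.1 with a fixed initial state. In each case below, $\tau$ and $\mathcal H$ are tuned from the stated bounds.

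**Finite variance.** Since $L_\nu(\tau)\le\sigma^2/\tau$, we have $\Psi_\nu(K,C)\le2\sigma\sqrt{CK}+2CV$. With no further assumption, the exhaustive variant has regret $\widetilde{\mathcal O}(dH\sigma\sqrt K+d^2H^2V)$.

If also $\mathbb E_\nu R^p\le M^p$ for some $p>2$, apply Theorem 3.2(c) with $\mathcal H=M(K/(d^2H^2))^{1/p}$. The regret becomes $\widetilde{\mathcal O}(d\sigma\sqrt{HK}+(d^2H^2)^{1-1/p}MK^{1/p})$. The optimal leading term is thus available with no bound on the value functions.

**Infinite variance.** If $\mathbb E_\nu|R-V|^p\le v^p$ with $1<p<2$, then $\Psi_\nu(K,C)\le2vC^{1-1/p}K^{1/p}+2CV$.

**Bounded rewards.** With known rewards in $[0,1]$, the efficient variant has regret $\widetilde{\mathcal O}(d\sigma\sqrt{HK}+d^4H^4)$. The choice $\sigma=H$ is always valid and recovers the worst-case rate.

### 4.3 Tuning and Necessity of the Assumptions

**Theorem 4.2.** *Fix the initial state, and let $\nu$ be the unknown law of the optimal return, with mean $V>0$.*

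*(a) Given only $V$, an algorithm has regret $\widetilde{\mathcal O}(\Psi_\nu(K,d^2H^2))$ with probability at least $1-\delta$.*

*(b) Given only $0<V_-\le V\le V_+$, an algorithm that uses $\mathcal O(K\log(2KV_+/V_-))$ episodes returns a mixture of policies with suboptimality $\widetilde{\mathcal O}(\Psi_\nu(K,d^2H^2)/K)$, with probability at least $1-\delta$. Here $\widetilde{\mathcal O}$ also hides powers of $\log\log(3V_+/V_-)$.*

The next proposition explains the remaining hypotheses. All three parts use $H=1$.

**Proposition 4.1.**

*(a) If only the mean reward is linear, the minimax regret can be $K/8$, even with $d=3$, nonnegative rewards and an optimal reward identically equal to $1$.*

*(b) If rewards may be arbitrarily negative, it can be $K/4$, even with two actions and an optimal reward identically equal to $1$.*

*(c) Suppose that an algorithm has expected regret at most $R_0\ge\sigma$ on all two-action problems with rewards in $[0,2\sigma]$ and a deterministic optimal reward. Then on some problem whose optimal variance is at most $\sigma^2$, its expected regret $R_1$ satisfies $R_0(R_0+R_1)\ge K\sigma^2/50$.*

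## 5 Related Work

**Heavy-tailed rewards.** Bubeck et al. (2013) and Zhuang and Sui (2021) treat multi-armed bandits and tabular MDPs under moment bounds on all actions. The closest works for linear MDPs are Li and Sun (2023) and Huang et al. (2023). Definition 2.1 asks for more linear structure than their models do, and it needs none of their moment or range conditions. For multi-armed bandits, conditions on the optimal arm have been used to adapt to unknown moments (Genalti et al., 2024; Do and Nguyen, 2026). The resulting regret bounds still involve the tails of the other arms.

**Variance-aware regret.** The bounds of Zanette and Brunskill (2019), Zhou et al. (2023) and Zhao et al. (2026) use maximal variances or those of the played policies. The last of these has additive term $d^5H^4$ and, unlike ours, needs no variance input. Ye et al. (2025) show that the optimal policy's variance cannot simply be substituted into such bounds. Proposition 4.1(c) is a version of their example, in the spirit of Lattimore (2015). Dependence on the comparator's variance is known in online learning and adversarial bandits (Cesa-Bianchi et al., 2007; Wei and Luo, 2018) and in offline RL (Yin and Wang, 2021).

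**Techniques.** The exponential Bellman equation goes back to Howard and Matheson (1972). Fei et al. (2021) use it for risk-sensitive regret, whereas we use it to bound ordinary regret. Monotone estimates, rare updates and the decomposition around the optimal value follow Hu et al. (2022) and He et al. (2023). Uncertainty-dependent weights appear in Zhou and Gu (2022), and radii built from residuals in Zhao et al. (2023). Restricting backups to a $d$-parameter class follows Zanette et al. (2020). Lemma A.2 adapts Pinelis (1994), and the lower bound is a stopped version of Assouad's method.

## 6 Conclusion

For linear MDPs with nonnegative rewards, the cost of heavy tails is the penalized Huber risk of the optimal return. The tails of the other policies are irrelevant. Two gaps remain when the optimal values are unbounded. Our upper and lower bounds differ by a factor of at most $H$. In addition, the efficient variant then attains $\Psi_\nu(K,d^4H^3)$ in place of $\Psi_\nu(K,d^2H^2)$.

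# Appendix

**Overview.** Appendix A proves the upper bounds of Section 3, and Appendix B proves the lower bound. Appendix C proves Theorem 4.1. Appendix D proves the results of Section 4.3.

## A Proofs for Section 3.2

Let $\mathcal F_{h,k}$ contain everything observed up to and including $a_{h,k}$. Let $\mathbb E_k$ denote expectation given the first $k-1$ episodes and $s_{1,k}$.

### A.1 Auxiliary Lemmas

**Lemma A.1.** *Each of the following inequalities holds for all $n$ simultaneously with probability at least $1-e^{-t}$. Expectations are conditional on the past.*

*(i) For martingale differences with $|\lambda\xi_j|\le1$, where $\lambda>0$: $\ \sum_{j\le n}\xi_j\le\lambda\sum_{j\le n}\mathbb E\xi_j^2+t/\lambda$.*

*(ii) For adapted $Y_j\in[0,1]$: $\ \sum Y_j\le2\sum\mathbb EY_j+t$.*

*(iii) For adapted $Y_j\in[0,1]$: $\ \sum\mathbb EY_j\le2\sum Y_j+2t$.*

*Proof.* Apply Ville's inequality to the exponential supermartingales given by $e^y\le1+y+y^2$ on $[-1,1]$, and by $e^y\le1+2y$ and $e^{-y}\le1-y/2$ on $[0,1]$. ∎

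In the next two lemmas we fix $h$ and drop it from the notation.

**Lemma A.2.** *Let $\omega_j,\phi_j$ be predictable with $\omega_j\ell_j\le1$. Let $\xi_j$ be martingale differences with conditional variances $\sigma_j^2$, and let $\vartheta>0$ satisfy $\vartheta|\xi_j|\le1$. With probability at least $1-2e^{-\iota}$, for all $k$,*
$$\Big\|\sum_{j<k}\omega_j\phi_j\xi_j\Big\|_{\Lambda_k^{-1}}\le\vartheta\sum_{j<k}\sigma_j^2+\iota/\vartheta .$$

*Proof.* The function $F(y)=\cosh\|y\|$ satisfies $\nabla^2F\preceq F\cdot I$ and $F(y+z)\le e^{\|z\|}F(y)$. For centered $\zeta$ with $\|\zeta\|\le1$, Taylor's formula therefore gives $\mathbb EF(y+\zeta)\le F(y)(1+\mathbb E\|\zeta\|^2)$.

Let $y_k=\vartheta\Lambda_k^{-1/2}\sum_{j<k}\omega_j\phi_j\xi_j$. Since $\Lambda_{k+1}\succeq\Lambda_k$,
$$\|y_{k+1}\|\le\|y_k+\vartheta\omega_k\xi_k\Lambda_k^{-1/2}\phi_k\|,$$
and the added vector has norm at most $\vartheta|\xi_k|$. Hence $F(y_k)\exp(-\vartheta^2\sum_{j<k}\sigma_j^2)$ is a supermartingale. Apply Ville's inequality and $F(y)\ge e^{\|y\|}/2$. ∎

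**Lemma A.3.** *We have $\sum_{k\le K}(1\wedge\ell_k)\le\kappa$. This remains true if the middle term is omitted from the weights in (3.1).*

*Proof.* Since $\omega_k\le K$,
$$\sum_k(1\wedge\omega_k\ell_k^2)\le2\sum_k\log(1+\omega_k\ell_k^2)=2\log\frac{\det\Lambda_{K+1}}{\det\Lambda_1}\le2d\iota.$$
If $1/\omega_k=\ell_k$ or $\omega_k\ell_k^2\ge1$, then $1\wedge\ell_k\le1\wedge\omega_k\ell_k^2$. Otherwise
$$\ell_k\le\tfrac12(\omega_k\ell_k^2+1/\omega_k)\le(1\wedge\omega_k\ell_k^2)+\tfrac12(dD_k/A_k+1/K).$$
Sum over $k$ and use $\sum_kD_k/A_k\le\log(1+K)\le\iota$. ∎

We also use Lemma 12 of Abbasi-Yadkori et al. (2011): if $\Lambda\preceq\Lambda'$ and $\det\Lambda'\le2\det\Lambda$, then $\|x\|_{\Lambda^{-1}}\le\sqrt2\|x\|_{\Lambda'^{-1}}$. It gives
$$b_h^k(s_{h,k},a_{h,k})\le\sqrt2\,\beta_{h,k}\ell_{h,k}.\tag{A.1}$$

### A.2 Function Classes and Unknown Rewards

If $\beta_0>K$, the sum in Theorem 3.1 is at most $K\tau\le\mathcal E$ for any policies. In that case we keep the initial estimates throughout, and the theorem holds. Assume from now on that $\beta_0\le K$, so that $\beta_{h,k}\le2K$.

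**Covering numbers.** In the exhaustive variant, $w\mapsto f_w$ is 1-Lipschitz, so $N=d\iota$ suffices.

In the efficient variant, the determinant bound in Lemma A.3 allows at most $3dH\iota$ updates. Each update contributes two vectors of norm at most $BK$ and a matrix $M=\beta^2\Lambda^{-1}$ with $\|M\|_F\le4\sqrt dB^2K^2$. Maxima, minima and projections are 1-Lipschitz, and $|\|\phi\|_M-\|\phi\|_{M'}|\le\|M-M'\|_F^{1/2}$. Covering the parameters gives $N=\mathcal O(d^3H\iota^2)$.

**Two properties.** Suppose that $\underline Z_h^k\le Z_h^*\le\overline Z_h^k$. Then $\mathcal G_h^k$ is nonempty, and the following hold.

- **(G1)** Every $g\in\mathcal G_h^k$ lies between $\underline Z_h^k$ and $\overline Z_h^k$.
- **(G2)** For $g\in\mathcal G_h^k$ and $j\le k$, there are $g_1^\pm,g_2^\pm\in\mathcal G_h^j$ with $g_i^-\le Z_h^*\le g_i^+$ and $|g-Z_h^*|\le\sum_{i=1}^2(g_i^+-g_i^-)$.

To verify (G2), note that the intervals $[\underline Z^k_h,\overline Z^k_h]$ shrink with $k$. In the efficient variant, take the endpoints at episode $j$. In the exhaustive variant, $Z_h^*$ is one of the $f_w$. If $g$ is the maximum or minimum of $f_1$ and $f_2$, take $g_i^+=f_i\vee Z_h^*$ and $g_i^-=f_i\wedge Z_h^*$.

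**Unknown $\rho$.** For use in Appendix C, we prove Theorem 3.1 in a slightly more general form. Extra updates are allowed, provided $N$ remains valid. At each update the algorithm receives brackets $0\le\underline\rho_h^k\le\overline\rho_h^k\le\mathcal H$, and it makes three changes:

- it uses $\underline\gamma=e^{-\overline\rho/\tau}$ in $\underline Z$ and $X$;
- it uses $\overline\gamma=e^{-\underline\rho/\tau}$ in $\overline Z$;
- it sets $D=m\wedge(\overline T-\underline T+\overline\gamma-\underline\gamma)$.

Let $\Delta_{h,k}=(\overline\rho_h^k-\underline\rho_h^k)(s_{h,k},a_{h,k})/\tau$. Whenever all brackets contain $\rho_h\wedge\mathcal H$, we prove Theorem 3.1 with the bound
$$\mathcal E+3\tau\sum_{k\le n}\sum_h\Delta_{h,k}.\tag{A.2}$$
Known $\rho$ is the case $\Delta=0$. In either case, the updates and the greedy choice of action give
$$(\overline Z_h^k-\underline Z_h^k)(s_{h,k})\le D_{h,k}.\tag{A.3}$$

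### A.3 High-Probability Events

**Lemma A.4.** *With probability at least $1-4He^{-\iota}$, for all $h,k$ and all $g\in\mathcal G_{h+1}^k$,*
$$\mathbb T_hg\in[\underline T_h^k,\overline T_h^k],\qquad \underline Z_h^k\le Z_h^*\le\overline Z_h^k,$$
$$\underline T_h^k\ge\mathbb T_h\underline Z_{h+1}^k-2b_h^k,\qquad \overline T_h^k\le\mathbb T_h\overline Z_{h+1}^k+2b_h^k.$$

*Proof.* We use induction, forward in $k$ and backward in $h$. The concentration events invoked below do not depend on the induction. Only update episodes need to be considered.

It suffices to prove that $|\widehat{\mathbb T}_{h,k}g-\mathbb T_hg|\le b_h^k$ for all $g\in\mathcal G_{h+1}^k$. Indeed, this gives the first claim directly and the last two by (G1). By (G2) and the monotonicity of $\mathbb T_h$, it also gives $\underline T_h^k\le\mathbb T_hZ^*_{h+1}\le\overline T_h^k$, and hence the second claim.

Write $Z^*=Z_{h+1}^*$, drop $h$ where possible, and put
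$$\xi_j(g)=e^{-x_j/\tau}g(s_{h+1,j})-\mathbb Tg(s_j,a_j),\qquad S(g)=\sum_{j<k}\omega_j\phi_j\xi_j(g).$$
If $\mathbb Tg=\langle\phi,w\rangle$, the estimation error equals $\phi^\top\Lambda_k^{-1}(S(g)-B^{-2}w)$. We must therefore show that
$$1+\|S(Z^*)\|_{\Lambda_k^{-1}}+\|S(g-Z^*)\|_{\Lambda_k^{-1}}\le\beta_{h,k}.\tag{A.4}$$

**The fixed function.** Define $X_j^*$ as $X_{h,j}$ with $Z^*$ in place of $\underline Z_{h+1}^j$. Since $\underline\gamma\ge e^{-1}$, the conditional variance $\sigma_j^2$ of $\xi_j(Z^*)$ is at most $e^2\,\mathbb E[X_j^{*2}\mid\mathcal F_{h,j}]$. The induction hypothesis and (A.3) give $|X_j^*-X_{h,j}|\le D_{h+1,j}\le m$. By Lemma A.1(iii) with $t=\iota$,
$$\sum_{j<k}\sigma_j^2\le30\Big(\sum_{j<k}X_{h,j}^2+m\sum_{j<k}D_{h+1,j}+\iota\Big).$$
Apply Lemma A.2 with $\vartheta=4\iota/\beta_0$. The choice of $\beta_0$ ensures $30\vartheta(1\vee Hm)\le1/(200\kappa)$, so
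$$\|S(Z^*)\|_{\Lambda_k^{-1}}\le\frac{\beta_0}4+1+\frac1{200\kappa}\sum_{j<k}\Big(X_{h,j}^2+\frac{D_{h+1,j}}H\Big).\tag{A.5}$$

**The difference.** Fix an $(m/K)$-net of the function class, and a $1/(4K)$-net of the ball of radius $B$ in $\mathbb R^d$. For each pair $(g',v)$ of net points, let $\alpha_j=(\omega_j\langle v,\phi_j\rangle)_{[-3/2,3/2]}$.

Apply Lemma A.1(i) to $\alpha_j\xi_j(g'-Z^*)$ with $\lambda=1/(5400Hm\iota)$ and $t=3N$. This is allowed because $|\xi_j(g'-Z^*)|\le2m$. There are at most $e^{2N}$ pairs, so all these inequalities hold with probability at least $1-e^{-\iota}$.

Given $g\in\mathcal G_{h+1}^k$, let $g'$ be its nearest net point and put $S'=S(g'-Z^*)$. Since $\omega_j\ell_j\le1$, we have $\|S(g-g')\|_{\Lambda_k^{-1}}\le2$.

We have $B^{-2}I\preceq\Lambda_k\preceq2K^2I$. Hence some net point $v$ satisfies $\|v\|_{\Lambda_k}\le3/2$ and $\|S'\|_{\Lambda_k^{-1}}\le2\langle v,S'\rangle$. For this $v$ and $j<k$, the projection in $\alpha_j$ is inactive, because $|\omega_j\langle v,\phi_j\rangle|\le\omega_j\ell_j\|v\|_{\Lambda_j}\le3/2$.

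By (G2), the induction hypothesis and $|g-Z^*|\le m$, we have $\mathbb T|g-Z^*|(s_j,a_j)\le2D_{h,j}$ for $j<k$. Consequently,
$$\mathbb E[\xi_j(g'-Z^*)^2\mid\mathcal F_{h,j}]\le m(2D_{h,j}+m/K).$$
The weights satisfy $\omega_jD_{h,j}\le A_{h,k-1}/d$, and therefore
$$\sum_{j<k}\alpha_j^2D_{h,j}\le\frac{A_{h,k-1}}d\|v\|_{\Lambda_k}^2\le\frac{9A_{h,k-1}}{4d}.$$
Combining these bounds,
$$\|S(g-Z^*)\|_{\Lambda_k^{-1}}\le2+\frac{9\lambda mA_{h,k-1}}d+\frac92\lambda m^2+\frac{6N}\lambda\le4+\frac{\beta_0}3+\frac1{200\kappa H}\sum_{j<k}D_{h,j}.$$
Adding (A.5) proves (A.4). ∎

### A.4 Proof of Theorem 3.1

Let $\varepsilon_{h,k}=1\wedge2b_h^k(s_{h,k},a_{h,k})$. Denote by $\Sigma_\varepsilon,\Sigma_X,\Sigma_\Delta$ the sums of $\varepsilon_{h,k},X_{h,k}^2,\Delta_{h,k}$ over $h\le H$ and $k\le n$. A bar indicates that each term is replaced by its $\mathbb E_k$-expectation.

Apply Lemma A.1(ii) and (iii) at each step $h$. With probability at least $1-4He^{-\iota}$, for all $n$ and $h$,
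$$\overline\Sigma_\varepsilon\le2\Sigma_\varepsilon+2H\iota,\quad \overline\Sigma_\Delta\le2\Sigma_\Delta+2H\iota,\quad \Sigma_X\le2\overline\Sigma_X+H\iota,\quad \sum_{k\le n}D_{h,k}\le2\sum_{k\le n}\mathbb E_kD_{h,k}+\iota.\tag{A.6}$$
We work on this event and that of Lemma A.4. Their total failure probability is at most $8He^{-\iota}\le\delta$. The functions in Lemma A.4 are fixed before episode $k$ starts, so its inequalities may be used inside $\mathbb E_k$.

**Sum of widths.** Lemma A.4 and (A.3) give
$$D_{h,k}\le2\varepsilon_{h,k}+\Delta_{h,k}+\mathbb E[D_{h+1,k}\mid\mathcal F_{h,k}].$$
Unrolling this recursion and using (A.6), we obtain, for each $h$,
$$\sum_{k\le n}D_{h,k}\le8\Sigma_\varepsilon+4\Sigma_\Delta+13H\iota.$$

**Sum of bonuses.** By (A.1), Lemma A.3 and (3.1),
$$\Sigma_\varepsilon\le3\kappa\sum_h\beta_{h,n+1}\le3\kappa H\beta_0+\tfrac3{200}\big(\Sigma_X+16\Sigma_\varepsilon+8\Sigma_\Delta+26H\iota\big).$$
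Rearranging gives
$$\Sigma_\varepsilon\le4\kappa H\beta_0+0.02\,\Sigma_X+0.16\,\Sigma_\Delta+H\iota.\tag{A.7}$$

**Cancelling the variance.** Put $z_h=\underline Z_h^k(s_{h,k})\in[e^{-1},1]$ and $y_h=z_h+X_{h,k}\in(0,1]$. Since $z_{H+1}=1$,
$$\tau\sum_h\log(y_h/z_h)=\overline V_k-\sum_h\big(\overline\rho_h^k(s_{h,k},a_{h,k})+x_{h,k}\big).$$
The last sum is at most the return plus $\tau\sum_h\Delta_{h,k}$. Because $\underline Z_h^k\ge\underline\gamma\,\underline T_h^k$, Lemma A.4 gives $\mathbb E[X_{h,k}\mid\mathcal F_{h,k}]\le\varepsilon_{h,k}$.

Now apply (3.2), which holds because $(\log)''\le-1$ on $(0,1]$. Taking $\mathbb E_k$, summing over $k$ and using (A.6),
$$\frac1\tau\sum_{k\le n}\big(\overline V_k-V_1^{\pi_k}(s_{1,k})\big)\le3\overline\Sigma_\varepsilon-\tfrac12\overline\Sigma_X+\overline\Sigma_\Delta\le6\Sigma_\varepsilon-\tfrac14\Sigma_X+2\Sigma_\Delta+9H\iota.$$
After substituting (A.7), the coefficient of $\Sigma_X$ is negative. The right side is thus at most $25\kappa H\beta_0+3\Sigma_\Delta$, which proves (A.2). ∎

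### A.5 Proof of Theorem 3.2

Let $R_h$ be the reward of $\pi$ from step $h$ onward. We claim that
$$Z_h^*(s)\le\mathbb E\big[e^{-(R_h\wedge\mathcal H)/\tau}\mid s_h=s\big].\tag{A.8}$$
This follows by backward induction. The right side is at least $e^{-m}$, and $(\rho_h\wedge\mathcal H)+x_h+(R_{h+1}\wedge\mathcal H)\ge R_h\wedge\mathcal H$.

In case (b), Jensen's inequality gives $\mathbb E[e^{-R_h/\tau}\mid s_h]\ge e^{-m}$, and $\rho_h\le\mathcal H$ on the actions of $\pi$. The same induction then proves (A.8) without the cap.

Fix an initial state. Let $V=\mathbb ER_1$ and $y=(R_1-V)/\tau$. We use the elementary bound
$$e^{-y}-1+y\le y^2\wedge|y|\qquad(y\ge-1).\tag{A.9}$$

In case (b), $y\ge-1$, so
$$V+\tau\log Z_1^*\le\tau\log\mathbb Ee^{-y}\le\tau\,\mathbb E[e^{-y}-1+y]\le L_\nu(\tau).$$

In case (a), (A.8) gives $V+\tau\log Z_1^*\le\tau\,\mathbb E[e^{-(y\wedge1/2)}-1+y]$. For $y>1/2$, the integrand is at most $y-1/4\le y^2\wedge y$. For $y\le1/2$, use (A.9). The bound is again $L_\nu(\tau)$.

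In case (c), apply the computation of case (b) to $R_1\wedge\mathcal H$. Its mean is $V-\mathbb E(R_1-\mathcal H)_+$, and its variance is at most $\mathrm{Var}(R_1)$.

In all cases, combine these bounds with Theorem 3.1 and $\overline V_k\ge-\tau\log Z_1^*(s_{1,k})$. ∎

## B Proof of Theorem 3.3

Let $p=d-3$, let $C=p^2(H-1)\ge d^2H/32$, and let $\epsilon=10^{-4}(1\wedge C/K)$.

**A nearby law with a smaller mean.** We construct $\nu_0$ on $[0,\infty)$ such that
$$\int\frac{(d\nu-d\nu_0)^2}{d\nu+d\nu_0}\le2\epsilon,\qquad G:=V-\mathbb E_{\nu_0}R\ge\frac{\Psi_\nu(K,\epsilon K)}{4K}.\tag{B.1}$$

If $L_\nu(2V)\le2\epsilon V$, take $\nu_0=(1-\epsilon)\nu+\epsilon\delta_0$. The integral is at most $\int|d\nu-d\nu_0|\le2\epsilon$. Moreover, $G=\epsilon V$ and $\Psi_\nu(K,\epsilon K)\le4\epsilon KV$.

Otherwise, some $\tau>2V$ satisfies $L_\nu(\tau)=\epsilon\tau$, so that $\Psi_\nu(K,\epsilon K)\le2\epsilon K\tau$. Put $\chi(R)=((R-V)/\tau)_{[-1,1]}$ and
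$$d\nu_0/d\nu=1-(\chi-\mathbb E_\nu\chi)/2.$$
Then $G=\mathbb E_\nu[\chi\cdot(R-V)]/2=\epsilon\tau/2$. The integral is at most $\mathbb E_\nu\chi^2/4\le\epsilon/4$. This proves (B.1).

**The MDPs.** There are a waiting state, a decision state and an absorbing state. The actions are $a\in\{\pm1\}^p$, and $\rho=0$. Each episode starts in the waiting state. From there, at step $h<H$, it moves to the decision state with probability $1/(H-h)$, and otherwise stays. The decision step is thus uniform on $\{2,\dots,H\}$.

The unknown parameters are $\theta_h\in\{\pm1\}^p$. In the decision state at step $h$, an action at Hamming distance $u$ from $\theta_h$ earns a reward with law
$$\nu^{(u)}=\Big(1-\frac u{2p}\Big)\nu+\frac u{2p}\nu_0,$$
and leads to the absorbing state. All other rewards are zero.

Give the waiting and absorbing states the features $e_1$ and $e_2$. Give the decision state the features $(0,0,1,a/\sqrt p)/\sqrt2$. Since $u=(p-\langle a,\theta_h\rangle)/2$, Definition 2.1 holds with $B=3$. The optimal return has law $\nu$, and a decision at distance $u$ costs $Gu/(2p)$.

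**A stopped experiment.** Draw $\theta$ uniformly. Condition on the decision steps of all episodes, which do not depend on $\theta$ or on the actions. Fix a step $h$ that is the decision step in $n$ episodes, where $1\le n\le2+2K/(H-1)$. Index these episodes by $t$.

Actions close to $\theta_h$ can be very informative, so we stop before there are many of them. For a coordinate $i$, let $u_t^i$ count the errors of $a_t$ outside coordinate $i$. Define
$$q_t^i=\frac1{u_t^i+1},\qquad \Gamma=16(1\vee n/p),\qquad I_t^i=\mathbf 1\Big\{\sum_{t'\le t}q_{t'}^i\le\Gamma\Big\}.$$
Let $P_i$ be the joint law of $\theta$ and the interaction, stopped just before the first reward with $I_t^i=0$. Let $Q_i$ be the corresponding law when the rewards at step $h$ are drawn from $\nu^{(u_t^i+1/2)}$. Under $Q_i$, the sign $\theta_{h,i}$ is independent of everything else.

Both mixture weights of $\nu^{(u_t^i+1/2)}$ are at least $(u_t^i+1/2)/(2p)$. By (B.1), the $\chi^2$-divergence of the true reward law from it is at most
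$$\frac1{16p^2}\cdot\frac{2p}{u_t^i+1/2}\cdot2\epsilon\le\frac{\epsilon q_t^i}{2p}.$$
The chain rule gives $\mathrm{KL}(P_i\|Q_i)\le\epsilon\Gamma/(2p)$. By Pinsker's inequality and the bound on $n$, the total variation distance is at most $\eta:=0.04$.

**Stopping is unlikely.** Let $J_t^i=\mathbf 1\{a_{t,i}\ne\theta_{h,i}\}$. The variable $\sum_tI_t^iq_t^i(1-2J_t^i)$ lies in $[-\Gamma,\Gamma]$ and has mean zero under $Q_i$. Under the true law, therefore,
$$\mathbb E\sum_tI_t^iq_t^i\le2\,\mathbb E\sum_tq_t^iJ_t^i+2\eta\Gamma.$$
For each $t$ we have $\sum_iq_t^iJ_t^i\le1$, since each of $u$ wrong coordinates has weight $1/u$. Stopping forces $\sum_tI_t^iq_t^i\ge\Gamma/2$. Markov's inequality now gives
$$\frac1p\sum_i\mathbb P(I_n^i=0)\le\frac{4n}{p\Gamma}+4\eta\le\frac14+4\eta.$$

**Putting pieces together.** The variable $\sum_tI_t^i(1-2J_t^i)$ lies in $[-n,n]$ and also has mean zero under $Q_i$. Hence
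$$\frac1p\sum_i\mathbb E\sum_tJ_t^i\ge\frac12\Big[n\Big(\frac34-4\eta\Big)-2\eta n\Big]\ge\frac n4.$$
Step $h$ thus contributes regret at least $Gn/8$.

For a given episode, the expected number of episodes that share its decision step is at most $1+K/(H-1)$. By Markov's inequality, that step satisfies our condition on $n$ with probability at least $1/2$. The Bayes regret is therefore at least
$$GK/16\ge\Psi_\nu(K,\epsilon K)/64.$$
If $K\ge C$, this is at least $c\Psi_\nu(K,d^2H)$. If $K<C$, it is at least $cKV$. ∎

## C Proof of Theorem 4.1

Let $\mu_h$ and $v_h$ be the conditional mean and variance of $r_h$. Then $|\mu_h|\le\sqrt W$ and $v_h\le W$. Set
$$M=\sqrt WK^{1/4},\qquad \mathcal H=3HW,\qquad \tau=\max\{\sigma\sqrt{K/(d^2H)},\,M,\,\mathcal H\}.$$
We run the efficient variant on the MDP with $x_h\equiv0$ and the unknown reward
$$\rho_h=\mu_h-v_h/\tau+2W\in[0,3W].$$

**Reward brackets.** At each step we run two further regressions, with ridge $B^{-2}$ and weights $1/\omega=\ell\vee K^{-1}$. The first regresses $(r_h)_{[-M,M]}$ on $\phi$. The second regresses $r_h^2\wedge M^2$ on $\widetilde\phi$.

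The clipping biases are at most $W^2/M^3$ and $W^2/M^2$ per sample. Since $\omega\ell\le1$, they add at most $M$ and $M^2$ to the confidence radii. Apply Lemma A.2 with $\vartheta=1/(48\kappa\tau)$ and $\vartheta=M^{-2}$, respectively. With probability at least $1-4He^{-\iota}$, the following radii are valid:
$$\beta^{(1)}_{h,k}=50\kappa\iota\tau+\frac1{48\kappa\tau}\sum_{j<k}\overline v_{h,j},\qquad \beta^{(2)}=2M^2\iota.$$
Here $\overline v_{h,j}$ is the upper confidence bound for $v_h(s_{h,j},a_{h,j})$ in episode $j$. It is constructed next, and is valid by induction on $j$.

Project the two confidence intervals onto $[-\sqrt W,\sqrt W]$ and $[0,W]$, and call their widths $\delta^{(1)}$ and $\delta^{(2)}$. They give an interval for $v_h$ within $[0,W]$ of width at most $\delta^{(2)}+2\sqrt W\delta^{(1)}$. They also give brackets for $\rho_h$ of width at most $2\delta^{(1)}+\delta^{(2)}/\tau$.

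We update whenever any of the $3H$ determinants doubles. There are $\mathcal O(dH\iota)$ updates, each with $\mathcal O(d^2)$ parameters of size $e^{\mathcal O(\iota)}$. Thus $N=\mathcal O(d^3H\iota^2)$ remains valid.

**Sum of widths.** All sums below run over the visited pairs. By Lemma A.3 and the argument for (A.1), we have $\sum\delta^{(2)}\le6H\kappa\iota\tau^2$ and
$$\sum\delta^{(1)}\le150H\kappa^2\iota\tau+\frac1{16\tau}\sum\big(v_h+\delta^{(2)}+2\sqrt W\delta^{(1)}\big).$$
Since $2\sqrt W\le\tau$, we get $\sum\delta^{(1)}\le\mathcal O(H\kappa^2\iota\tau)+\sum v_h/(15\tau)$. By Lemma A.1(ii), outside a further event of probability $He^{-\iota}$,
$$3\tau\sum\Delta_{h,k}\le\mathcal O(H\kappa^2\iota\tau)+\frac1\tau\sum_k\mathbb E_k\sum_hv_h.$$

**Putting pieces together.** The value of $\pi_k$ for the reward $\rho$ is $V_1^{\pi_k}+2HW-\mathbb E_k\sum_hv_h/\tau$. The variance terms therefore cancel in (A.2), leaving
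$$\sum_k\big(\overline V_k-2HW-V_1^{\pi_k}(s_{1,k})\big)\le\widetilde{\mathcal O}(d^2H\tau+d^4H^4W).$$

Under $\pi^*$, independence of the rewards from the transitions gives $\mathrm{Var}(\sum_h\mu_h)+\mathbb E\sum_hv_h\le\sigma^2$. Since $\sum_hv_h\le\tau^2$, it follows that $\mathrm{Var}(\sum_h\rho_h)\le2\sigma^2$. Case (c) in Appendix A.5 then yields
$$\overline V_k\ge V_1^*(s_{1,k})+2HW-3\sigma^2/\tau.$$
Hence $\mathrm{Reg}(K)\le3K\sigma^2/\tau+\widetilde{\mathcal O}(d^2H\tau+d^4H^4W)$. Substituting $\tau$ completes the proof. ∎

## D Proofs for Section 4.3

### D.1 Proof of Theorem 4.2

Use the exhaustive variant with $\mathcal H=\tau$, and divide $\delta$ equally among the runs. Then $\mathcal E=C\tau$, where $C=\widetilde{\mathcal O}(d^2H^2)$ does not depend on $\tau$. For $\tau\ge2V$, Appendix A.5 gives $\overline V_k\ge V-L_\nu(\tau)$.

(a) Start with $\tau=2V$. Before playing an episode, restart with $2\tau$ if $K(V-\overline V_k)>C\tau$. There are at most $\lceil\log_2K\rceil+1$ runs, and each has regret at most $2C\tau$. The total is at most $4C\tau_f$, where $\tau_f$ is the final value.

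Either $\tau_f=2V$ or $KL_\nu(\tau_f/2)>C\tau_f/2$. Since $L_\nu$ is nonincreasing, both cases imply $C\tau_f\le2\Psi_\nu(K,C)$.

(b) Run $K$ episodes for each power of two $\tau\in[2V_-,8KV_+]$. By Theorem 3.1, the observable quantity $(\sum_k\overline V_k-C\tau)/K$ is a lower bound on the value of the uniform mixture of that run's policies. Return the mixture with the largest lower bound.

Some grid point lies in $[\tau^*,2\tau^*]$, where $\tau^*$ minimizes the expression defining $\Psi_\nu(K,C)$. Its lower bound is at least $V-2\Psi_\nu(K,C)/K$. ∎

### D.2 Proof of Proposition 4.1

(a) Take as actions $8K$ equally spaced angles, with $\phi(a)=(1,\cos a,\sin a)/\sqrt2$. Draw $a^*$ uniformly and let $\mu(a)=(3+\cos(a-a^*))/4$. Action $a^*$ pays $1$. Any other action pays $8K\mu(a)$ with probability $1/(8K)$, and zero otherwise.

Couple the run with one that receives only zeros. The two differ with probability at most $1/4$. The second has expected regret $K/4$, and every gap is at most $1/2$. The true expected regret is therefore at least $K/4-K/8$.

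(b) One action, chosen uniformly, always pays $1$. The other pays $1-2K$ with probability $1/(2K)$ and $1$ otherwise, so its mean is zero. A run that receives only ones plays the bad action $K/2$ times on average. Conditionally on that run, the true run coincides with it with probability at least $1/2$.

(c) Action 1 pays $\sigma$. Action 2 pays $2\sigma$ with probability $1/2-\eta$ in the first problem and $1/2+\eta$ in the second, and zero otherwise. Take $\eta=\sigma/(64R_0)$. Both gaps equal $2\sigma\eta$.

In the first problem, action 2 is played at most $R_0/(2\sigma\eta)$ times in expectation. Each play contributes KL divergence at most $16\eta^2$, so the total is at most $1/8$. Pinsker's inequality gives
$$R_0+R_1\ge\tfrac34\cdot2\sigma\eta K\ge\frac{K\sigma^2}{50R_0}.\qquad∎$$
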